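# Lifting induced covers for the precedence constrained knapsack problem: hardness under a free choice of cover and order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the complexity of lifting minimal induced cover inequalities for the precedence constrained knapsack polytope. Van de Leensel, van Hoesel and van de Klundert proved that predecessors of the cover can be lifted in polynomial time. They also proved that lifting the remaining variables is strongly NP-hard when the cover and the lifting order are prescribed. Their hard instances become easy in another order. We show that there are instances for which no choice of cover, order or lifting method helps. For every fixed $0<\varepsilon\le 1/2$, it is strongly NP-hard to find any minimal induced cover or K-cover with a nonnegative lifting whose face has dimension at least $n^{\varepsilon}$. Here $n$ is the number of items, and such a lifting of dimension $n-1$ exists whenever a cover does. If predecessors may receive negative coefficients, it is still strongly NP-hard to reach dimension $n-n^{1-\varepsilon}$. For a given cover, it is strongly NP-hard to find any facet that cuts it off. On the positive side, for minimal induced covers whose predecessors are lifted first, we give a combinatorial formula for the remaining coefficients. It can be evaluated in polynomial time if their sum is bounded.

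## 1. Introduction

In the knapsack problem we are given items $V=\{1,\dots,n\}$ with values $c_i\in\mathbb Z$ and positive integer weights $a_i$, together with a capacity $b$. The precedence constrained knapsack problem (PCKP) adds a directed graph $D=(V,A)$, in which an arc $(i,j)$ makes item $i$ a prerequisite for item $j$. It reads

$$\max\ \sum_{i\in V}c_ix_i$$

$$\text{s.t.}\quad\sum_{i\in V}a_ix_i\le b,\qquad x_i\ge x_j\ \ \text{for }(i,j)\in A,\qquad x\in\{0,1\}^n. \tag{1}$$

These constraints occur in mining, manufacturing and network design (see [3, 11]). PCKP is strongly NP-hard [8, 10], which motivates the search for strong valid inequalities.

For the ordinary knapsack polytope, lifted cover inequalities go back to Balas [2], among others. Zemel [16] showed that every minimal cover can be lifted to a facet in polynomial time. Hartvigsen and Zemel [9] studied the recognition of lifted inequalities. Chen and Dai [5] proved NP-hardness for a prescribed sequence of up- and down-lifting steps, using exponentially large weights.

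Boyd [4] and Park and Park [14] carried covers over to PCKP. Van de Leensel, van Hoesel and van de Klundert [11] showed that sequential lifting turns every minimal induced cover into a facet, and they divided the variables into two classes. The coefficients of the predecessors of the cover are found in polynomial time by counting components [11, Theorem 4]. For the remaining variables, computing even the first coefficient is strongly NP-hard [11, Theorem 5]. Later work treats clique-based facets (Boland et al. [3]), separation and strengthening (Espinoza et al. [7]), and a related flow set (Atamtürk and Zhang [1]). Lv et al. [12] meet a lifting problem of PCKP type and replace it by a relaxation.

To our knowledge, Theorem 5 of [11] is the strongest lower bound known for lifting these covers. It concerns the exact value of one coefficient, for a cover and an order that are part of the input. A cutting plane algorithm is not bound in this way. It chooses the cover and the order, it may lift variables simultaneously, and it may settle for a face of lower dimension. The difference matters: we show that every instance in the hardness proof of [11] yields a facet in polynomial time once the order is changed.

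In Section 3 we extend the component interpretation of [11] to the remaining variables of a minimal induced cover, with predecessors lifted first. If the remaining coefficients have sum $s$, they can be computed in time $n^{O(s+1)}$. We also obtain a polynomial test for whether lifting the predecessors already gives a facet.

Section 4 contains the main result, Theorem 2. Unless P = NP, no polynomial algorithm finds a cover and a nonnegative lifting of it whose face has dimension $n^\varepsilon$, even if all weights are 1 or 2. The algorithm may choose the cover and obtain the coefficients by any method. Theorem 3 allows negative coefficients on predecessors, with the dimension bound $n-n^{1-\varepsilon}$. Theorem 4 treats facets of arbitrary form that cut off a given cover. Section 5 states what remains open.

## 2. Notation

We follow the notation of [11]. The arc set $A$ is taken to be transitive. If $(i,j)\in A$, then $i$ is a *predecessor* of $j$ and $j$ is a *successor* of $i$. For a vector $y$ and $W\subseteq V$ we write $y(W)=\sum_{i\in W}y_i$.

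The set $T(W)$ consists of $W$ and all predecessors of its items. We call $W$ *closed* if $T(W)=W$, and *feasible* if moreover $a(W)\le b$. Sets are identified with their characteristic vectors, and $X$ is the set of solutions of (1). For a set $C$ of pairwise incomparable items, let $P(C)=T(C)\setminus C$ and $R(C)=V\setminus T(C)$.

**Assumption 1.** *$D$ is acyclic, and $a(T(i))\le b$ for all $i\in V$.*

Under this assumption $\operatorname{conv}(X)$ has dimension $n$ [4]. All instances constructed below satisfy it.

**Definition 1.** A set $C$ of pairwise incomparable items is a *minimal induced cover* (MIC) if $a(T(C))>b$ and $a(T(C)\setminus\{i\})\le b$ for all $i\in C$. It is a *K-cover*, for $K\le|C|$, if each of its subsets of size $K$ is a MIC.

Thus a MIC is a K-cover with $K=|C|$. If $a(V)>b$, a MIC is easy to find. Starting from $V$, delete items without successors in the current set as long as the weight stays above $b$. Then take the remaining items that have no successor in that set.

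**Definition 2.** A *lifting* of a K-cover $C$ is an inequality

$$x(C)+\sum_{i\in P(C)}\alpha_i(1-x_i)+\sum_{i\in R(C)}\alpha_ix_i\le K-1 \tag{2}$$

that is valid for $X$ and has $\alpha_i\ge0$ for $i\in R(C)$. It is *nonnegative* if also $\alpha_i\ge0$ for $i\in P(C)$. Its *dimension* is the dimension of the face of $\operatorname{conv}(X)$ that it defines. A solution satisfying (2) with equality is *tight*.

Sequential lifting of a MIC starts from $x(C)\le|C|-1$, with $P(C)$ fixed at one and $R(C)$ fixed at zero. The variables are released one by one, and each receives the largest coefficient that preserves validity. In a *PFRS-order* [11], the items of $P(C)$ come first, each after its successors in $P(C)$. The items of $R(C)$ follow, each after its predecessors.

**Proposition 1.** ([11, Theorems 1 and 4]) *Lifting a MIC $C$ in a PFRS-order yields a facet of $\operatorname{conv}(X)$. For $p\in P(C)$, the coefficient $\alpha_p$ is the decrease in the number of weak components when $p$ is added to the subgraph of $D$ induced by $C$ and the items lifted before $p$.*

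When $j\in R(C)$ is lifted, its successors are still fixed at zero. It can therefore be removed from any solution of the lifting problem, which gives $\alpha_j\ge0$. Hence the facets of Proposition 1 are nonnegative liftings. So are the facets obtained from K-covers in [11, Theorem 7].

## 3. Minimal induced covers in a given lifting order

Throughout this section $C$ is a MIC that is lifted in a PFRS-order. Subsection 3.1 derives a formula for the coefficients in $R(C)$. Subsection 3.2 examines the role of the order, and Subsection 3.3 gives an example.

### 3.1. Lifting non-predecessors by counting components

We record the lifting of $P(C)$ in a graph $\Phi$ with node set $C$. When $p\in P(C)$ is lifted, it joins $\alpha_p+1$ components. Its neighbours at that moment are successors of $p$. By transitivity, each of these components contains a successor of $p$ in $C$. Choose one such successor in each component and connect them by a path. We say that $p$ *owns* the $\alpha_p$ edges of this path.

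By induction, the components of the graph built so far are the intersections with $C$ of the components in Proposition 1. In particular, $\Phi$ is a forest.

Call $Z\subseteq T(C)$ *removable* if $T(C)\setminus Z$ is closed. For such a set, let $\Phi[Z]$ be the forest with node set $Z\cap C$ and with the edges owned by $Z\cap P(C)$. Its number of components is

$$\varphi(Z)=|Z\cap C|-\alpha(Z\cap P(C)).$$

Consequently, if $x\in X$ and $Z$ is the set of items of $T(C)$ omitted by $x$, then

$$x(C)+\sum_{i\in P(C)}\alpha_i(1-x_i)=|C|-\varphi(Z). \tag{3}$$

For $Q\subseteq R(C)$ define

$$H(Q)=T(C)\setminus T(Q),\qquad \lambda(Q)=a(T(C)\cup T(Q))-b>0 .$$

A solution containing $Q$ must omit weight at least $\lambda(Q)$ from the removable set $H(Q)$. A removable set $Z$ is *rooted* in $S\subseteq C$ if every component of $\Phi[Z]$ meets $S$.

**Lemma 1.** *Among the removable subsets of $H(Q)$ rooted in $S$, there is one that contains all others. This set $Z(Q,S)$ can be found in $O(n^2)$ time.*

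*Proof.* Start with $Z=H(Q)$. While some component of $\Phi[Z]$ misses $S$, delete from $Z$ the items of this component and all their predecessors. The set $Z$ stays removable, and at termination it is rooted in $S$.

Let $Z'\subseteq Z$ be removable and rooted in $S$. Since $\Phi[Z']$ is a subgraph of $\Phi[Z]$, the set $Z'$ contains no item of a component of $\Phi[Z]$ that misses $S$. Being removable, it contains no predecessor of such an item either. So $Z'\subseteq Z$ holds throughout. There are at most $|C|$ rounds, and all deletions together take $O(n^2)$ time. □

**Definition 3.** Let $\rho(Q)$ be the least size of a set $S\subseteq C$ with $a(Z(Q,S))\ge\lambda(Q)$, and let $\rho(Q)=\infty$ if there is none.

We have $\varphi(Z(Q,S))\le|S|$. Conversely, each removable set $Z$ is rooted in a set of size $\varphi(Z)$. Therefore

$$\rho(Q)=\min\{\varphi(Z): Z\subseteq H(Q)\text{ removable},\ a(Z)\ge\lambda(Q)\}. \tag{4}$$

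**Theorem 1.** *Let a MIC $C$ be lifted in a PFRS-order. For $j\in R(C)$, let $B_j$ be the set of items of $R(C)$ that are lifted before $j$ and receive a positive coefficient. Then*

$$\alpha_j=\min_{Q\subseteq B_j}\big\{\rho(Q\cup\{j\})-1-\alpha(Q)\big\}. \tag{5}$$

*All coefficients can be computed in time $n^{O(s+1)}$, where $s=\alpha(R(C))$ need not be known in advance.*

*Proof.* Let $x$ be optimal for the lifting problem of $j$. Let $Q$ be the set of its items in $B_j$, and let $Z$ be the set it omits from $T(C)$. Then $Z$ is admissible in (4) for $Q\cup\{j\}$. By (3), $\alpha_j=\varphi(Z)-1-\alpha(Q)$, which is at least the minimum in (5).

Conversely, let $Q\subseteq B_j$, and let $Z$ attain the minimum in (4) for $Q\cup\{j\}$. The set $(T(C)\setminus Z)\cup T(Q\cup\{j\})$ is closed and has weight at most $b$. It contains $j$ and no item lifted after $j$. Its value in the lifting problem is at least $|C|-\varphi(Z)+\alpha(Q)$, since all coefficients are nonnegative. This proves (5).

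To compute $\alpha_j$, try $k=0,1,\dots$ in turn. Stop when there are $Q\subseteq B_j$ and $S\subseteq C$ with

$$|S|\le k+1+\alpha(Q),\qquad a(Z(Q\cup\{j\},S))\ge\lambda(Q\cup\{j\}).$$

By (5) this first happens at $k=\alpha_j$. The coefficients are integers, so $|B_j|\le s$. Every set $S$ examined has at most $s+1$ items. Lemma 1 now gives the time bound. □

The case $s=0$ is an analogue of the strong covers of Balas [2].

**Corollary 1.** *The inequality obtained by lifting only $P(C)$ defines a facet of $\operatorname{conv}(X)$ if and only if $\rho(\{j\})=1$ for all $j\in R(C)$. This can be tested in $O(|C|n^3)$ time.*

*Proof.* If the condition holds, then (5) gives $\alpha_j=0$ for all $j\in R(C)$ by induction, and Proposition 1 applies. If $\rho(\{j\})\ge2$, then by (3) and (4) all tight solutions have $x_j=0$. The inequality is not a multiple of $x_j\ge0$, so it does not define a facet. □

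### 3.2. The choice of the lifting order

The reductions in this paper start from the following NP-complete problem.

**Clique** (see [8])

INSTANCE: A graph $G=(U,E)$ and an integer $h\ge3$.

QUESTION: Does $G$ have a clique of size $h$?

We put $\kappa=\binom h2$ and assume, without loss of generality, that $|U|>h$ and $|E|\ge\kappa$. Representing nodes and edges by items is the device used in [10, 11].

In a prescribed order, the exponent in Theorem 1 must grow with $s$, unless FPT = W[1]. To see this, let $C=U$ with unit weights. For each edge $e$, add two items $e'$ and $e''$ of weight $|U|$ that precede both ends of $e$. Put $b=a(T(C))-1$. Add one item $q$ of weight $\kappa|U|$ that succeeds all items $e'$.

If the items $e'$ are lifted first, then each $e''$ receives coefficient zero. By (4) and (5), $\alpha_q+1$ is then the least number of nodes that span $\kappa$ edges. This number is at most $2\kappa$, and it equals $h$ exactly if $G$ has a clique of size $h$. The claim follows because Clique is W[1]-hard with parameter $h$ [6].

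Hardness of this kind can be avoided by changing the order.

**Proposition 2.** *Let $j$ be the first item of $R(C)$ to be lifted, and suppose that $P(C)\setminus T(j)$ is lifted before $P(C)\cap T(j)$. Then $\alpha_j+1$ is the least number of weak components of the subgraph of $D$ induced by $H(\{j\})$ whose total weight is at least $\lambda(\{j\})$.*

*Proof.* Write $H=H(\{j\})$. Once $P(C)\setminus T(j)$ has been lifted, the graph in Proposition 1 consists of the subgraph induced by $H$ and the isolated nodes $C\cap T(j)$. Thus each component of the subgraph induced by $H$ is removable and contains exactly one component of $\Phi[H]$.

A union $Z$ of $k$ such components has $\varphi(Z)=k$. A removable set $Z\subseteq H$ that meets $k$ of them has $\varphi(Z)\ge k$. Now apply (4) and (5). □

A PFRS-order as in Proposition 2 always exists, and $\alpha_j$ is then found by sorting the components by weight. So every MIC with $|R(C)|=1$ can be lifted to a facet in polynomial time. This includes all instances in the proof of [11, Theorem 5].

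### 3.3. An example

Let $a=(1,1,1,2,2,1,3)$ and $b=7$. Item 4 precedes 1 and 2, item 5 precedes 2 and 3, and item 6 precedes 1, 2, 3 and 7. Then $C=\{1,2,3\}$ is a MIC with $R(C)=\{7\}$, $H(\{7\})=\{1,\dots,5\}$ and $\lambda(\{7\})=4$.

| lifting order | edges of $\Phi$ owned by | $\rho(\{7\})$ | facet |
|---|---|---|---|
| 4, 5, 6, 7 | 4 and 5 | 1 | $x_1+x_2+x_3+(1-x_4)+(1-x_5)\le2$ |
| 6, 4, 5, 7 | 6 | 2 | $x_1+x_2+x_3+2(1-x_6)+x_7\le2$ |

In the first order, one root reaches all of $H(\{7\})$. In the second, one root yields weight 1, whereas $Z(\{7\},\{1,2\})=\{1,2,4\}$ has weight 4.

## 4. Minimal induced covers and K-covers in an arbitrary lifting order

We now leave the cover and the coefficients to the algorithm. To prove that a search problem is strongly NP-hard, we transform an instance of Clique into an instance with polynomially bounded numbers. We then show that any admissible output reveals the answer in polynomial time.

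### 4.1. Nonnegative liftings

**PCKP-cover-lifting($\varepsilon$)**

INSTANCE: An instance of (1) with $n\ge3$ and $a(V)>b$.

TASK: Find a K-cover, for any $K$, and a nonnegative lifting of it of dimension at least $n^\varepsilon$.

By Proposition 1, the task has a solution for $\varepsilon\le1/2$, even with a MIC and dimension $n-1$.

**Theorem 2.** *For every fixed $0<\varepsilon\le1/2$, PCKP-cover-lifting($\varepsilon$) is strongly NP-hard. This holds even if all weights are 1 or 2 and every directed path in $D$ has at most three items.*

The idea is to use many light items, each of which poses its own copy of the Clique instance. Any cover and any lifting can disturb only a few of these copies. We first make Clique insensitive to small disturbances. Put

$$r=\lceil4/\varepsilon\rceil,\qquad d=r^2,\qquad L=8hd,\qquad t=hL+\kappa L^2 .$$

Let $G'=(U',E')$ arise from $G$ by replacing each node with $L+d$ pairwise nonadjacent copies, and each edge with a complete bipartite graph. Let $m=|U'|+|E'|$, so that $m\ge t$. For $Y\subseteq U'$, let $e(Y)$ be the number of edges with both ends in $Y$.

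**Lemma 2.**

*(a) If $G$ has a clique of size $h$, then for every $Y_0\subseteq U'$ with $|Y_0|<d$ there is a set $Y\subseteq U'\setminus Y_0$ with $|Y|=hL$ and $|Y|+e(Y)=t$.*

*(b) Otherwise, $|Y|+e(Y)\ge t$ implies $|Y|>hL+2d$.*

*Proof.* For (a), take $L$ copies outside $Y_0$ of each node of the clique.

In case (b), $G'$ has no clique of size $h$ either. Turán's theorem [15] then gives $e(Y)\le\theta|Y|^2$, where $\theta=\frac{h-2}{2(h-1)}<\frac12$. Note that $\kappa-\theta h^2=\frac{h}{2(h-1)}>\frac12$. If $|Y|\le hL+2d$, then

$$|Y|+e(Y)<hL+2d+\kappa L^2-\tfrac12L^2+2hLd+2d^2=t-16h^2d^2+2d^2+2d<t .$$

□

*Proof of Theorem 2.* We construct the instance, bound the effect of an arbitrary lifting, and then read off the answer.

**The instance.** Let $N$ be a prime with $m^r\le N\le2m^r$, and let $\mathbb F$ be the field with $N$ elements. Choose a point $\xi_v\in\mathbb F$ for each $v\in U'$, and points $\xi_{e,1},\dots,\xi_{e,r}\in\mathbb F$ for each $e\in E'$. All these points are to be distinct, which is possible since $N\ge rm$. There are three kinds of items.

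- A *node item* $(v,y)$ for each $v\in U'$ and $y\in\mathbb F$.
- An *edge item* $(e,y_u,y_v,z)$ for each $e=uv\in E'$, $y_u,y_v\in\mathbb F$ and $z\in\mathbb F^r$. It precedes the node items $(u,y_u)$ and $(v,y_v)$.
- A *probe* $q_g$ for each polynomial $g$ over $\mathbb F$ of degree less than $d$.

Let $B$ be the set of node and edge items, which we call *base items*. For a polynomial $g$, let $M(g)\subseteq B$ consist of

$$(v,g(\xi_v))\ \ \text{for }v\in U',\qquad \big(e,g(\xi_u),g(\xi_v),(g(\xi_{e,1}),\dots,g(\xi_{e,r}))\big)\ \ \text{for }e=uv\in E'.$$

So $M(g)$ is a copy of $G'$, and $B\setminus M(g)$ is closed. The predecessors of $q_g$ are the items of $B\setminus M(g)$. Using polynomials of low degree to obtain sets with small intersections is the design of Nisan and Wigderson [13].

Base items have weight 2, probes have weight 1, and $b=2(|B|-t)+1$. Since $r$ is fixed, the construction takes polynomial time.

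Two distinct polynomials of degree less than $d$ agree at fewer than $d$ points. Hence $M(g)\cap M(g')$ has fewer than $d$ node items for $g\ne g'$, and fewer than $d^2<t$ items in total. A closed set that omits $t$ or more base items thus contains at most one probe. It follows that

$$\text{a closed set is feasible if and only if it omits at least $t$ base items.} \tag{6}$$

Assumption 1 holds because $|M(g)|=m\ge t$ and there are more than $t$ node items. Also $a(V)>b$.

**The structure of a lifting.** Let $C$ be any K-cover, and let (2) be any nonnegative lifting of it. By (6), removing a probe from an infeasible closed set leaves it infeasible. So no MIC contains a probe, and $C\subseteq B$. Again by (6), $T(C)$ omits fewer than $t$ base items.

Call a node item *exceptional* if it is not in $T(C)$. There are fewer than $t$ exceptional items. All other node items belong to $C$, and $P(C)$ consists of edge items. We claim that

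$$\alpha(P(C))\le mN,\qquad \alpha_p\le1\ \ \text{for all }p\in P(C). \tag{7}$$

For the first bound, let $C'$ be the set of edge items in $C$. It is feasible by (6). Substituting it in (2) gives $|C'|+\alpha(P(C))\le K-1<|C|$, while $|C\setminus C'|\le mN$.

For the second bound, choose $S\subseteq C$ of size $K$ containing a successor of $p$. Remove $p$ and its successors from $T(S)$. The resulting set is feasible because $S$ is a MIC. It contains at least $K-2$ items of $C$. All terms of (2) are nonnegative, so $K-2+\alpha_p\le K-1$.

Call $p\in P(C)$ *heavy* if $\alpha_p>1/m$. By (7), there are at most $m^2N$ heavy items. A probe $q_g$ is *good* if $M(g)$ contains fewer than $d$ exceptional items and fewer than $r$ heavy items. Otherwise it is *bad*. For a good probe, (7) gives

$$\alpha(M(g)\cap P(C))\le(r-1)+m\cdot\tfrac1m=r. \tag{8}$$

Any $d$ node items of $M(g)$ specify the values of $g$ at $d$ distinct points, and hence determine $g$. Any $r$ edge items of $M(g)$ do the same through their $r^2=d$ points $\xi_{e,i}$. The number of bad probes is therefore at most

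$$t^d+(m^2N)^r\le N^r+N^{r+2}.$$

We have $|B|\le mN^{r+2}$, $n>N^d$ and $r+3\le\varepsilon d$. Consequently,

$$|B|+\#\{\text{bad probes}\}\le(m+2)N^{r+2}<N^{r+3}<n^\varepsilon. \tag{9}$$

**Reading off the answer.** Write (2) as $\beta^Tx\le\beta_0$. Here $\beta_i=1$ on $C$, $\beta_i=-\alpha_i$ on $P(C)$, and $\beta_i=\alpha_i$ on $R(C)$. Put $\Delta=\beta(B)-\beta_0$. Consider a feasible set that contains a probe $q$ and omits the base items $Z$. It contains no other probe, so for this set (2) reads

$$\alpha_q+\Delta\le\beta(Z). \tag{10}$$

Suppose that the lifting has dimension at least $n^\varepsilon$. We show that $G$ has no clique of size $h$ if and only if some good probe $q$ satisfies $\alpha_q+\Delta>hL$. This condition can be checked in polynomial time.

(⇐) Suppose that $G$ has a clique of size $h$, and let $q=q_g$ be any good probe. Apply Lemma 2(a), with $Y_0$ the set of nodes whose items in $M(g)$ are exceptional. Let $Z\subseteq M(g)$ consist of the items of the nodes in $Y$ and of the edges inside $Y$. Then $(B\setminus Z)\cup\{q\}$ is closed, and it is feasible since $|Z|=t$.

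The node items of $Z$ lie in $C$. Its edge items therefore lie in $P(C)$, where $\beta_i\le0$. By (10), $\alpha_q+\Delta\le\beta(Z)\le hL$.

(⇒) Suppose that $G$ has no such clique. If every tight solution were zero on all good probes, then by (9) the face would lie in a coordinate subspace of dimension less than $n^\varepsilon$. Hence some tight solution contains a good probe $q=q_g$.

The set $Z$ of base items omitted by this solution satisfies $Z\subseteq M(g)$ and $|Z|\ge t$. Let $Y$ be the set of nodes whose items lie in $Z$. Each edge item of $Z$ has both its node items in $Z$, so $|Y|+e(Y)\ge t$. By Lemma 2(b), $|Y|>hL+2d$.

Fewer than $d$ node items of $Z$ are exceptional, and $\beta$ is negative only on $P(C)$. Equality in (10), together with (8), gives

$$\alpha_q+\Delta=\beta(Z)\ge|Y|-d-r>hL .$$

□

The bound $n^\varepsilon$ cannot be replaced by $\lfloor\log_2n\rfloor-1$. Indeed, find a MIC $C$ and lift $P(C)$ by Proposition 1. If $|T(C)|<\lfloor\log_2n\rfloor$, continue in a PFRS-order, solving the lifting problems by enumeration, until $\lfloor\log_2n\rfloor$ items have been treated. Give the other items coefficient zero. Proposition 1, applied to the closed set of treated items, shows that this lifting has dimension at least $\lfloor\log_2n\rfloor-1$.

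The $(1,k)$-configurations of [4, 11] offer no way around Theorem 2. Such a configuration $W$ has an item $w$ for which $T(W)\setminus\{w\}$ is feasible, and $W$ is a union of MICs that contain $w$. In our instance, $T(W)$ then omits at least $t-1$ base items, while the closure of each of these MICs omits at most $t-1$. So each of them equals $W$, and the configuration is itself a MIC.

### 4.2. Predecessor coefficients of arbitrary sign

Theorem 3 of [11] permits orders in which items of $R(C)$ are lifted before items of $P(C)$. The resulting facets are liftings in the sense of Definition 2, but predecessors are not guaranteed nonnegative coefficients. The next theorem covers these orders. It also covers simultaneous lifting with nonnegative coefficients on $R(C)$.

**Theorem 3.** *For every fixed $0<\varepsilon<1$, the following problem is strongly NP-hard: given an instance of (1) with $a(V)>b$, find a K-cover, for any $K$, and a lifting of it of dimension at least $n-n^{1-\varepsilon}$. This holds even if there are only two weights and every directed path in $D$ has at most two items.*

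*Proof.* Put $\nu=|U|$, $\sigma=|U|+|E|$ and $N=(2\sigma)^{\lceil1/\varepsilon\rceil}$. We take $N$ copies of $G$. Copy $j$ has a node item $(u,j)$ of weight 1 for each $u\in U$, and an edge item $(e,j)$ of weight $\nu-h$ for each $e\in E$. Item $(u,i)$ precedes $(e,j)$ if $i\ne j$ or $u\in e$. The capacity is

$$b=(\kappa-1)(\nu-h)+N\nu .$$

Thus $n=N\sigma$ and $a(V)>b$.

Every closed set with fewer than $\kappa$ edge items is feasible. A feasible set with at least $\kappa$ edge items omits at least $\nu-h\ge1$ node items. Its edge items and its omitted node items must then all lie in one copy. So it describes $\kappa$ edges on at most $h$ nodes, that is, a clique. Conversely, the closure of the edges of a clique of size $h$, taken in any one copy, is feasible.

Consider a lifting (2) of dimension at least $n-n^{1-\varepsilon}$. Call a copy *full* if each of its edge items has coefficient at least 1, and none of its items in $P(C)$ has $\alpha_i<0$. We show that $G$ has no clique of size $h$ if and only if $K=\kappa$ and some copy is full.

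(⇐) If $G$ had such a clique, the closure of its edges in a full copy would be feasible. It would give the left-hand side of (2) a value of at least $\kappa>K-1$, contradicting validity.

(⇒) Suppose that there is no such clique. Then the feasible sets are exactly the closed sets with at most $\kappa-1$ edge items. The MICs are therefore the sets of $\kappa$ edge items. So $K=\kappa$, and $C$ consists of edge items.

Substitute in (2) all node items together with $\kappa-1$ items of $C$. This shows that the node items in $R(C)$ have coefficient zero. Next substitute all node items, $\kappa-2$ items of $C$, and an edge item outside $C$. This shows that each edge item has coefficient at most 1.

Let $U_j$ and $E_j$ be the sets of node and edge items of copy $j$, and let $k(x)$ be the number of edge items in $x$. Then (2) can be written as

$$k(x)+\sum_{j=1}^Ng_j(x)\le\kappa-1,\qquad g_j(x)=\sum_{p\in U_j}\alpha_p(1-x_p)-\sum_{q\in E_j}\delta_qx_q ,$$

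with all $\delta_q\ge0$. The solution consisting of the node items with $\alpha_p\le0$ gives

$$\sum_{p\text{ node item}}\max\{\alpha_p,0\}\le\kappa-1. \tag{11}$$

Assume that no copy is full. Let $J_1$ be the set of copies $j$ that have a node item $p_j$ with $\alpha_{p_j}<0$. Let $J_2$ be the set of the other copies with $\alpha(U_j)<1$. By (11), $|J_1\cup J_2|\ge N-\kappa+1$. Define

$$\ell_j(x)=1-x_{p_j}\ \ \text{for }j\in J_1,\qquad \ell_j(x)=g_j(x)\ \ \text{for }j\in J_2 .$$

A copy $j\in J_2$ is not full, so $\delta_q>0$ for some $q\in E_j$. Hence the affine functions $\ell_j$ are nonconstant and involve disjoint sets of variables. The affine map $\ell=(\ell_j)_{j\in J_1\cup J_2}$ is therefore surjective.

Let $x$ be tight. Adding a node item preserves feasibility, so $\ell_j(x)=0$ for $j\in J_1$. For $J_2$ we distinguish three cases.

1. $x$ has no edge item. By tightness and (11), it omits every node item with $\alpha_p>0$. So $\ell_j(x)=\alpha(U_j)$ for all $j\in J_2$.

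2. $x$ has an edge item and contains all node items. Then all $g_j(x)\le0$, and $k(x)\le\kappa-1$. Tightness forces $g_j(x)=0$ for all $j$.

3. $x$ has an edge item and omits a node item of copy $i$. Then all its edge items and all its omitted node items lie in copy $i$. Thus $g_j(x)=0$ for $j\ne i$, and $g_i(x)=\kappa-1-k(x)$ is a nonnegative integer. If $i\in J_2$, then $g_i(x)\le\alpha(U_i)<1$, so $g_i(x)=0$ as well.

It follows that $\ell$ takes at most two values on tight solutions. The face thus lies in the preimage of a line, and its dimension is at most

$$n-|J_1\cup J_2|+1\le n-N+\kappa .$$

But $\kappa<\sigma\le N/2$ and $n^{1-\varepsilon}\le N\sigma/N^\varepsilon\le N/2$. The dimension is therefore less than $n-n^{1-\varepsilon}$, a contradiction. □

Park and Park [14] use the weaker minimality condition $a(T(C\setminus\{i\}))\le b$ for all $i\in C$. Theorem 3 also holds if their covers are admitted, with $K=|C|$. If $G$ has no clique of size $h$, their covers are again the sets of $\kappa$ edge items. The other implication does not use minimality.

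### 4.3. Arbitrary facets for a given cover

When the cover is given, no restriction on the form of the facet is needed.

**Theorem 4.** *Given an instance of (1) and a MIC $C$, it is strongly NP-hard to find any facet-defining inequality of $\operatorname{conv}(X)$ that is violated by $T(C)$. This holds even if $P(C)=\emptyset$.*

*Proof.* Put $M=\kappa(h+1)+|U|$ and $b=\kappa M+h$. Take an item of weight 1 for each node of $G$. For each edge, take an item of weight $M$ that succeeds both its ends. Let $C$ consist of $\kappa$ further items of weight $M+h+1$, without precedence relations. Let $W$ consist of $C$ and the edge items.

A closed set with fewer than $\kappa$ items of $W$ has weight at most $(\kappa-1)(M+h+1)+|U|\le b$. A feasible set with at least $\kappa$ items of $W$ consists of exactly $\kappa$ edge items and at most $h$ node items. Hence $C$ is a MIC, and

$$x(W)\le\kappa-1 \tag{12}$$

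is valid if and only if $G$ has no clique of size $h$.

Suppose that (12) is valid, and let $\beta^Tx\le\beta_0$ define a facet and be violated by $C$. For each $i\in C$, the set $C\setminus\{i\}$ is feasible, so $\beta_i>0$. A solution with fewer than $\kappa-1$ items of $W$ can be extended by an item of $C$, and therefore does not lie on the facet. The facet is thus contained in the proper face defined by (12). Since $\operatorname{conv}(X)$ has full dimension, $\beta^Tx\le\beta_0$ is a positive multiple of (12).

Consequently, the inequality that is found is a positive multiple of (12) exactly if $G$ has no clique of size $h$. □

## 5. Concluding remarks

For the ordinary knapsack problem, every minimal cover leads to a lifted facet in polynomial time. Under precedence constraints, Theorem 2 shows that it is strongly NP-hard to obtain even one nonnegative lifting of dimension $n^\varepsilon$. This applies equally to heuristics that compute nonnegative coefficients from relaxations. The results are worst-case statements, and Section 3 identifies cases in which exact lifting remains tractable.

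Three questions are left open. First, Theorems 2 and 3 concern inequalities of the form (2), and Theorem 4 concerns a given cover. We have not shown that it is hard to find an arbitrary facet other than a bound or a precedence constraint. Second, the proof of Theorem 2 uses nonnegativity on $P(C)$, and we do not know whether the bound $n^\varepsilon$ holds for the wider class in Theorem 3. Third, Proposition 2 yields a facet in polynomial time when $|R(C)|=1$. It would be interesting to know whether a suitable order achieves this for every fixed value of $|R(C)|$.
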